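# Exact Purification and the Price of Anarchy of Innovation Diffusion in Sparse Block Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked coordination game, two neighbors earn $\alpha$ if both adopt an innovation, $\beta$ if both keep the status quo, and $\gamma$ otherwise, where $\alpha\ge\beta>\gamma\ge0$. Chen and Wu proved that the Price of Anarchy (PoA) is at most $\rho=\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)$, with equality on specially built graphs. We show that this worst case is typical of sparse networks. In every stochastic block model with a fixed number of linear-size communities, and with average degree $d$ between a large constant and $n^{1/22}$, the PoA is $\rho-\Theta(1/\sqrt d)$ with high probability.

This follows from a purification theorem. Let neighbors play any finite common-interest game with rational payoffs, or the game above. Then every regular equilibrium of the mean-field block game, however unstable, is approximated by an *exact pure* Nash equilibrium of the network. The theorem is deterministic. It applies to every network of large average degree that is close enough to the block model and whose small vertex sets induce nearly forests.

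## 1 Introduction

Whether a technology or a convention spreads through a society depends on who interacts with whom. The threshold models of Granovetter [12] and the local interaction games of Ellison [10] and Morris [19] describe this process. They also show that it can stall, with an innovation A and a status quo B coexisting in equilibrium.

Chen and Wu [6] measured the cost of stalling. They found equilibria that are worse than universal use of B, and they determined the largest possible PoA, which we call $\rho$. Their extremal graphs are designed so that every player is exactly indifferent. This leaves open what happens on a given network. On the complete graph, for example, the PoA is only $\alpha/\beta$. Kleer and Schäfer [15] bound the PoA of related games on fixed and random graphs, but there the edge weights are chosen adversarially.

The obstacle is that bad equilibria are hard to find. Best responses increase welfare, so they lead away from the states we want. Even the existence of one non-consensus equilibrium, called a $q$-internal partition in [4], is delicate, and it fails on infinite families of regular graphs [24]. Building on Stiebitz [25], Diwan [9] and Ma and Yang [17] obtain one in graphs of large minimum degree without short cycles. On an expander this determines the PoA asymptotically. With several communities it does not, because the partition may simply separate the communities.

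For the symmetric case $\alpha=\beta$ more is known. Linial and Louis [16] find an exact non-consensus equilibrium in random regular graphs of even degree. Minzer, Sah and Sawhney [18] find exact balanced ones in $G(n,1/2)$ by a computer-assisted argument. The balanced partitions of [2, 8] cover sparse graphs, but they allow a small fraction of players who would deviate. Dall'Asta [7] studies general thresholds by methods of statistical physics.

Another line of work replaces the network by a mean-field or graphon game [22]. Mixed equilibria can then be rounded to *approximate* pure equilibria [3]. Exact equilibria are a different matter, since a mean-field equilibrium need not be a limit of exact finite-player equilibria [21]. Harsanyi [13] obtains exact purification by adding private noise to the payoffs. We add none.

This paper addresses two questions:

- How bad is the worst equilibrium of a typical sparse network, and does community structure help?
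- Which mean-field equilibria are realized by exact pure equilibria of the network?

We work with networks of large average degree that are close to a fixed block model and are locally sparse (Definitions 1 and 2). For rational payoffs, and for the innovation game with any real payoffs, *every* regular mean-field equilibrium is realized (Theorem 1). For the innovation game, the PoA tends to $\rho$ for *every* block model (Theorem 2). On sparse stochastic block models we also determine the order of the gap (Proposition 1).

The proof is a min-max argument in the style of the saddle point theorem [23]. We improve a whole disc of states at once and show that some point of the disc must get stuck. Two further ideas are borrowed. Splitting a large improvement into many small ones is standard in the analysis of local search [5, 20], and the splitting of locally sparse graphs is as in [14]. Pushing a map into a skeleton by radial projections is due to Federer and Fleming [11].

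## 2 Game Setting

Let $G=(V,E)$ be a simple graph with $n$ vertices, degrees $d_v$ and maximum degree $\Delta$. Put $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and let $e(S,S')$ count the ordered adjacent pairs in $S\times S'$. The players are partitioned into communities $V_1,\dots,V_K$ of positive volume.

Each player chooses a strategy from a finite set $\Sigma$. In the state $s\in\Sigma^V$, an edge between $v\in V_a$ and $v'\in V_b$ pays both endpoints $U_{ab}(s_v,s_{v'})$, where $U_{ab}(t,t')=U_{ba}(t',t)$. The utility $u_v(s)$ is the sum over the edges at $v$, and $SW(s)=\sum_v u_v(s)$. A unilateral deviation changes $SW/2$ by exactly the change in the deviator's utility.

A Nash equilibrium (NE) of $G$ is always pure and exact. We write $PoA(G)$ for the largest welfare divided by the least welfare of an NE.

The *innovation game* has $\Sigma=\{A,B\}$ and, on every edge, the payoffs

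| | A | B |
|---|---|---|
| A | $\alpha$ | $\gamma$ |
| B | $\gamma$ | $\beta$ |

Here $\alpha\ge\beta>\gamma\ge0$. (If $\gamma=\beta>0$, the PoA is $\alpha/\beta$ on every graph with an edge.) Put
$$\theta=\alpha+\beta-2\gamma,\qquad q=\frac{\beta-\gamma}{\theta}\le\frac12,\qquad \bar w=\frac{\alpha\beta-\gamma^2}{\theta},\qquad \rho=\frac{\alpha}{\bar w}.$$
Let $z_v=\mathbf 1[s_v=A]-q$ and $h_v=\sum_{v'\sim v}z_{v'}$. The edge $vv'$ pays $\bar w+\theta z_vz_{v'}$, so $s$ is an NE exactly when $z_vh_v\ge0$ for all $v$. Every NE therefore satisfies
$$SW(s)=2|E|\bar w+\theta\sum_v z_vh_v\ \ge\ 2|E|\bar w+\theta q\sum_v|h_v|.\tag{1}$$
The optimum is $2|E|\alpha$, so this recovers the bound $PoA(G)\le\rho$ of [6].

**Definition 1.** A *block model* is a symmetric nonnegative $K\times K$ matrix $W$ with no zero row, whose entries sum to $1$. The graph $G$ is *$\delta$-close* to $W$ if its average degree is at least $1/\delta$ and, for all $a,b$ and all $S\subseteq V_a$, $S'\subseteq V_b$,
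$$\left|\frac{e(S,S')}{2|E|}-W_{ab}\frac{\operatorname{vol}(S)}{\operatorname{vol}(V_a)}\frac{\operatorname{vol}(S')}{\operatorname{vol}(V_b)}\right|\le\delta .$$

**Definition 2.** The graph $G$ is *$\eta$-sparse* if every set of $j\le\Delta^{12}$ vertices spans at most $(1+\eta)j$ edges.

A graph of average degree $D\ge2$ and girth $g$ has at least $(D-1)^{\lfloor (g-1)/2\rfloor}$ vertices [1]. Hence girth at least $C_\eta\log\Delta$ implies $\eta$-sparsity. Random graphs are treated in Section 4.

**Definition 3.** A *profile* $\pi$ gives each community a distribution $\pi_a$ on $\Sigma$. In the *block game*, the payoffs and the welfare are
$$p_a(t,\pi)=\sum_{b,t'}W_{ab}U_{ab}(t,t')\pi_b(t'),\qquad f(\pi)=\sum_{a,t}\pi_a(t)\,p_a(t,\pi).$$
A profile $\pi^*$ is an *equilibrium* if each $\pi_a^*$ is supported on the maximizers of $p_a(\cdot,\pi^*)$.

The formula for $f$ defines a quadratic form on $\mathbb R^{K\times\Sigma}$. We write $Q$ for this form and for its symmetric bilinear form. Given an equilibrium $\pi^*$, let $T$ be the space of vectors $y$ such that each $y_a$ sums to zero and is supported in the support of $\pi^*_a$.

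**Definition 4.** The equilibrium $\pi^*$ is *regular* if every unused strategy is strictly worse than the used ones and $Q$ is nondegenerate on $T$. It is *completely mixed* if no strategy is unused in any community.

Split $T$ orthogonally into the positive, negative and null eigenspaces $T_+,T_-,T_0$ of $Q|_T$. Write $y=y_++y_-+y_0+y_\perp$ with $y_\perp\perp T$, and put $\|y\|_*=\|y-y_0\|$. For a regular equilibrium this is the Euclidean norm.

The profile $\pi(s)$ of a state records the fraction of the volume of each community that uses each strategy. It will be convenient to replace welfare by an integer-valued function.

**Definition 5.** A *$\Gamma$-potential* $F$ on $\Sigma^V$ is a sum of integer-valued terms. There is one term for each edge, depending on the strategies of its endpoints, with values in $[0,\Gamma]$. There is one term for each vertex, depending on its strategy, with values in $[0,\Gamma\Delta]$. A *local maximum* is a state at which no single player can increase $F$.

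**Lemma 1.** *Suppose that the payoffs are rational, or that the game is the innovation game. After the payoffs are multiplied by a positive constant, there is an integer $\Gamma\ge1$, depending only on the payoffs, with the following property. Every graph $G$ has a $\Gamma$-potential $F$ whose local maxima are NEs, and*
$$F(s)=\tfrac12SW(s)+c_G+\sum_v\chi_v(s_v),\qquad |\chi_v|\le1,$$
*for a constant $c_G$. For the innovation game one can take $\Gamma=2$.*

*Proof.* For rational payoffs, scale them to integers and subtract the least one to obtain the edge terms.

For the innovation game, scale so that $\theta=2$. Let an edge contribute $2$ if both ends play A, and $0$ otherwise. Let a vertex contribute $1$ if it plays A, and $2\lceil qd_v\rceil$ if it plays B.

Suppose $v$ has $j$ neighbors playing A. Switching from B to A changes her utility by $2(j-qd_v)$, and it changes $F$ by the odd number $2j+1-2\lceil qd_v\rceil$. The latter is positive exactly when $j\ge qd_v$, so local maxima are NEs. The two changes differ by $\chi_v(A):=1-2(\lceil qd_v\rceil-qd_v)\in(-1,1]$, and we put $\chi_v(B)=0$. ∎

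From now on we assume the hypothesis of Lemma 1, and we put $\eta=1/(4\Gamma)$. For the innovation game, $\eta=1/8$.

## 3 Lower Bound for Price of Anarchy

In this section we show that an equilibrium of the block game forces an NE of the network. Fix the payoffs, a block model $W$, and an equilibrium $\pi^*$ that is regular or completely mixed. The positive constants $c,C$ depend only on these data and may change from line to line.

Let $G$ be $\eta$-sparse and $\delta$-close to $W$, with $\delta$ sufficiently small, and let $F$ be given by Lemma 1. Then $\Delta\ge1/\delta$ is large, and $\operatorname{vol}(V_a)\ge c|E|$ for each $a$. The whole vertex set spans more than $(1+\eta)n$ edges. So $n>\Delta^{12}$, and $|E|\ge\Delta^{12}/(2\delta)$.

Apply Definition 1 to the sets of players with a given community and strategy. Since $n\le2\delta|E|$, every state satisfies
$$\frac{SW(s)}{2|E|}=f(\pi(s))+O(\delta),\qquad \frac{F(s)-c_G}{|E|}=f(\pi(s))+O(\delta).\tag{2}$$
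Similarly, let $S$ be the set of players of $V_a$ who use $t$ in $s$, and let $\pi=\pi(s)$. Then
$$\frac1{2|E|}\sum_{v\in S}\big(u_v(t',s_{-v})-u_v(s)\big)=\pi_a(t)\big(p_a(t',\pi)-p_a(t,\pi)\big)+O(\delta).\tag{3}$$

We begin by showing that a state far from all local maxima can be improved in many separate places.

**Definition 6.** A *move* at $s$ prescribes strategies for a set of players. Its *gain* is the increase of $F$ when this move alone is applied to $s$. A state is *far* if it differs from every local maximum in more than $\Delta^{11}$ players.

**Lemma 2.** *A far state has at least $\Delta^8/(8\Gamma)$ moves of gain at least $1$, on pairwise disjoint sets of at most $\Delta^2$ players.*

*Proof.* Put $N=\Delta^{11}$. Starting from the far state $s$, make single-player changes that increase $F$. This process ends only at a local maximum, so at some moment the set $X$ of players who have moved has size exactly $N$. The state $s'$ at that moment has $F(s')\ge F(s)+N$.

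We divide $X$ into parts of size at most $\Delta^2$. A component of $G[X]$ with at most $\Delta^2$ vertices is one part. In a larger component $H$, choose a rooted spanning tree. By sparsity, it omits at most $\eta|H|+1$ edges of $H$.

While the tree has more than $\Delta^2$ vertices, take a deepest vertex whose subtree has more than $\Delta^2$ vertices. Its largest child subtree has between $\Delta$ and $\Delta^2$ vertices, and we cut this subtree off as a part. What remains at the end is also a part. We make at most $|H|/\Delta$ cuts. In total, at most $(\eta+2/\Delta)N$ edges join different parts.

For each part, consider the move at $s$ that gives its players their strategies in $s'$. The gains of these moves add up to $F(s')-F(s)$, except for an error of at most $2\Gamma$ for each edge between different parts. So they add up to at least
$$N-2\Gamma(\eta+2/\Delta)N\ge N/4 .$$
Each gain is an integer and is at most $2\Gamma\Delta^3$. Hence at least $N/(8\Gamma\Delta^3)$ of them are positive. ∎

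Next we use these moves to improve a continuous family of states.

**Definition 7.** A *mixed state* $x$ gives each player a distribution $x_v$ on $\Sigma$. The mixed states form a product of simplices, whose corners are the states. Let $P_j$ be the union of its faces of dimension at most $j$. Let $\sigma(x)$ be the smallest face containing $x$, and let $\underline F(x)$ be the least value of $F$ at a corner of $\sigma(x)$.

A state is *$\kappa$-steep* if at least $\Delta^8$ players $v$ have a single-player move of gain greater than $\kappa d_v$. A mixed state $x$ is *far*, or *$\kappa$-steep*, if every corner of $\sigma(x)$ is.

Put $k=K(|\Sigma|-1)$. At most $k$ players randomize in a mixed state $x\in P_k$. Extend $\pi(\cdot)$ affinely to mixed states. If $x$ and $x'$ differ only on a set $Y$ of players, then
$$\|\pi(x)-\pi(x')\|\le C\operatorname{vol}(Y)/|E|,\quad\text{which is } O(\delta)\text{ if }|Y|\le2\Delta^{11}.\tag{4}$$
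In particular, by (2),
$$\frac{\underline F(x)-c_G}{|E|}=f(\pi(x))+O(\delta)\qquad(x\in P_k).\tag{5}$$

**Lemma 3.** *Let $0<\kappa\le1$. There is a continuous map $R:P_k\to P_k$ such that $R(x)$ differs from $x$ only on a set $Y(x)$ of at most $\Delta^7$ players, and:*

*(a) if $x$ is far, then $\underline F(R(x))\ge\underline F(x)+1$;*

*(b) if $x$ is far and $\kappa$-steep, then $\underline F(R(x))\ge\underline F(x)+\frac\kappa2\operatorname{vol}(Y(x))$.*

*Proof.* **Choosing moves.** Fix a corner $s_\sigma$ of each face $\sigma$ of $P_k$. We give $\sigma$ a pool of moves at $s_\sigma$.

- If $s_\sigma$ is $\kappa$-steep, the pool has one move of gain greater than $\kappa d_v$ for each player $v$ who has one.
- If $s_\sigma$ is far but not $\kappa$-steep, the pool consists of the moves of Lemma 2.
- Otherwise the pool is empty.

Put $J=\Delta^4$, and process the faces in order of increasing dimension. From each nonempty pool choose a list of $J$ moves. We require their player sets to be disjoint from, and nonadjacent to, one another and all sets chosen for proper faces of $\sigma$.

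This can be done greedily. The face $\sigma$ has at most $3^k$ faces, including itself. So the relevant earlier sets and their neighbors contain at most $3^k\Delta^6(\Delta+1)$ players. Each such player rules out at most one move, and the pool has at least $\Delta^8/(8\Gamma)$ moves.

**Applying moves.** The barycentric subdivision of $P_k$ gives continuous piecewise linear weights $\lambda_\sigma(x)\ge0$ with sum $1$. The faces of positive weight form a chain of at most $k+1$ faces of $\sigma(x)$. Give the $i$-th move in the list of $\sigma$ the *progress*
$$\tau_{\sigma,i}(x)=\min\Big\{1,\ \max\big\{0,\ J(k+1)\lambda_\sigma(x)-(i-1)\big\}\Big\}.$$
If this move prescribes strategy $t$ to player $v$, replace $x_v$ by $(1-\tau_{\sigma,i})x_v+\tau_{\sigma,i}\mathbf 1_t$. Moves of positive progress have disjoint sets, so this defines a mixed state $R_0(x)$. The map $R_0$ is continuous and piecewise polynomial.

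Call a move *complete* if its progress is $1$, and *partial* if its progress lies in $(0,1)$. Each list has at most one partial move. Let $Y_0$ consist of the players who randomize in $x$ and the players of the partial moves. Then $|Y_0|\le k+(k+1)\Delta^2$. Let $Y(x)$ be the union of $Y_0$ and the sets of the complete moves. Then $|Y(x)|\le\Delta^7$.

**Estimating the gain.** Let $x$ be far. Every face in its chain has a full list, and one of them has weight at least $1/(k+1)$. Hence at least $J$ moves are complete.

Let $s$ be a corner of $\sigma(x)$, and let $s'$ be any corner of $\sigma(R_0(x))$. Outside $Y_0$, the state $s$ agrees with each $s_\sigma$ in the chain, and $s'$ is obtained from $s$ by applying the complete moves.

Let $F^\circ$ be the sum of the terms of $F$ that involve no player of $Y_0$. The discarded terms have total range at most $2\Gamma\Delta|Y_0|$. No term of $F$ involves the sets of two different complete moves. Therefore $F^\circ(s')-F^\circ(s)$ is the sum of the $F^\circ$-gains of the complete moves, each evaluated at its own $s_\sigma$. For the same reason, this sum differs from the sum of their $F$-gains by at most $2\Gamma\Delta|Y_0|$. Restoring the discarded terms, we obtain
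$$F(s')-F(s)\ \ge\sum_{\text{complete moves}}\text{gain}\ -\ 4\Gamma\Delta|Y_0|.\tag{6}$$

Since $\Delta$ is large, $J/2\ge(4\Gamma+1)\Delta|Y_0|$. Each gain is at least $1$, so (6) is at least $1$.

If $x$ is also $\kappa$-steep, each complete move belongs to a single player $v$ and has gain at least $(1+\kappa d_v)/2$. Then (6) is at least $\frac\kappa2\sum_v d_v+\Delta|Y_0|$, where the sum is over those players. This is at least $\frac\kappa2\operatorname{vol}(Y(x))$. As $F(s)\ge\underline F(x)$, both (a) and (b) hold for $R_0$.

**Returning to $P_k$.** The image of $R_0$ is compact and has Hausdorff dimension at most $k$. Suppose it lies in $P_j$ with $j>k$. In each $j$-dimensional face, choose a relative interior point outside the image, and project radially from it to the boundary of the face. These projections fix $P_{j-1}$, so together they form a continuous map. Each is Lipschitz on the image, so the new image still has dimension at most $k$.

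Repeat until the image lies in $P_k$, and call the resulting map $R$. Then $R(x)\in\sigma(R_0(x))$. Hence $\underline F(R(x))\ge\underline F(R_0(x))$, and players outside $Y(x)$ are unchanged. ∎

We also need to know the shape of $f$ near $\pi^*$. Write $f^*=f(\pi^*)$.

**Lemma 4.** *There is $r_0>0$ such that every profile $\pi=\pi^*+y$ with $\|y\|_*\le r_0$ satisfies the following.*

*(a) If $y_+=0$, then $f(\pi)\le f^*$.*

*(b) There are $a,t,t'$ with $\pi_a(t)\big(p_a(t',\pi)-p_a(t,\pi)\big)\ge c\|y\|_*$.*

*Proof.* We have $f(\pi)=f^*+\ell(y)+Q(y)$, where $\ell=2Q(\pi^*,\cdot)$ vanishes on $T$. Unused strategies are strictly worse, and $\|y_\perp\|$ is at most a constant times the mass that $\pi$ puts on them. Hence $\ell(y)\le-c\|y_\perp\|$.

In the regular case $y_0=0$. In the completely mixed case $y\in T$, and $y_0$ is $Q$-orthogonal to $T$. So in both cases $y_0$ can be omitted from $Q(y)$, and from $Q(y,\nu)$ for $\nu\in T$. Thus
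$$f(\pi)-f^*\le-c\|y_\perp\|+Q(y_+)+Q(y_-)+C\|y\|_*\|y_\perp\|,$$
which gives (a) when $r_0$ is small.

For (b), let $\nu\in T$ have length $\varepsilon$ and the direction of $y_+-y_-$, with $\nu=0$ if that vector vanishes. For a small constant $\varepsilon$, the point $\pi'=\pi^*+\nu$ is a profile. The derivative of $f$ at $\pi$ in the direction $\pi'-\pi$ is
$$-\ell(y)+2Q(y,\nu)-2Q(y)\ \ge\ c\|y_\perp\|+c\varepsilon\|y_++y_-\|-C\varepsilon\|y_\perp\|-C\|y\|_*^2 .$$
Fix $\varepsilon$ small, and then $r_0$ small. The right side is then at least a positive constant times $\|y\|_*$. The same derivative equals
$$2\sum_{a,t,t'}\pi_a(t)\,\pi'_a(t')\big(p_a(t',\pi)-p_a(t,\pi)\big),$$
and a largest summand gives (b). ∎

We can now prove the purification theorem.

**Theorem 1.** *Suppose that the payoffs are rational, or that the game is the innovation game. Let $W$ be a block model, and let $\pi^*$ be a regular or completely mixed equilibrium of its block game. There are $\delta_0,C>0$ such that, for $\delta\le\delta_0$, every $\eta$-sparse graph that is $\delta$-close to $W$ has an NE $s$ with*
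$$\|\pi(s)-\pi^*\|_*\le C\sqrt\delta .$$

*Proof.* Put $r=\Lambda\sqrt\delta$, where $\Lambda$ is a large constant. The constants $c,C$ below do not depend on $\Lambda$. Choose $\delta_0$ after $\Lambda$, so that $r$ is small and $4r\le r_0$. Write $y(x)=\pi(x)-\pi^*$. Suppose, for a contradiction, that no local maximum $s$ has $\|y(s)\|_*\le4r$.

**Far and steep states.** By (4), every $x\in P_k$ with $\|y(x)\|_*\le3r$ is far. We claim that if also $\|y(x)\|_*\ge2r$, then $x$ is $\kappa$-steep for $\kappa=c_1r$, with a suitable constant $c_1>0$.

Indeed, a corner $s$ of $\sigma(x)$ has $r\le\|y(s)\|_*\le4r$. Take $a,t,t'$ from Lemma 4(b), and consider the single-player moves from $t$ to $t'$ in $V_a$. By (3) and Lemma 1, their gains add up to at least
$$2|E|(cr-C\delta)-2n\ \ge\ 4\kappa|E|.$$
Moves of gain at most $\kappa d_v$ contribute at most $2\kappa|E|$, and every move has gain at most $2\Gamma\Delta$. So at least $\kappa|E|/(\Gamma\Delta)\ge\Delta^8$ players have gain greater than $\kappa d_v$. This proves the claim. Let $R$ be the map of Lemma 3 for this $\kappa$.

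**A disc of states.** There is a continuous map $\phi$ from profiles to $P_k$ with $\pi(\phi(\pi))=\pi$. To construct it, divide $[0,1]$ in two ways for each community $a$. First divide it into consecutive intervals of lengths $d_v/\operatorname{vol}(V_a)$, one for each $v\in V_a$. Then divide it into consecutive intervals of lengths $\pi_a(t)$, one for each strategy.

Player $v$ uses $t$ with probability equal to the fraction of her interval that the interval of $t$ covers. Isolated players use a fixed strategy. Each community has $|\Sigma|-1$ cut points between strategies, so the result lies in $P_k$.

Let $D=\{\zeta\in T_+:\|\zeta\|\le r\}$. For $\zeta\in D$, the point $\pi^*+\zeta$ is a profile, and
$$f(\pi^*+\zeta)\ge f^*+c\|\zeta\|^2.\tag{7}$$
Put $x_0=\phi(\pi^*+\zeta)$ and $x_{j+1}=R(x_j)$. Let $\pi(\zeta,\xi)$, for $\xi\ge0$, be the piecewise linear path that passes through $\pi(x_j)$ at time $\xi=j$. It is jointly continuous in $\zeta$ and $\xi$. By (4), each step has length $O(\delta)$.

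**Every path rises.** Let $N$ be an integer larger than $\max F-\min F$. Let $j(\zeta)$ be the first index with $\|y(x_j)\|_*>3r$. All earlier points are far, so $\underline F$ rises by at least $1$ at each step up to time $j(\zeta)$. In particular, $j(\zeta)$ exists and is at most $N$. By (5), for $0\le\xi'\le\xi\le j(\zeta)$,
$$f(\pi(\zeta,\xi))\ge f(\pi(\zeta,\xi'))-C\delta,\qquad \|\pi(\zeta,\xi)-\pi^*\|_*\le4r.\tag{8}$$

The path starts within $r$ of $\pi^*$. Hence the steps before time $j(\zeta)$ that start at points with $2r\le\|y(x_j)\|_*\le3r$ have total length at least $r/2$. By (4), their sets $Y(x_j)$ have total volume at least $cr|E|$. By Lemma 3(b), these steps raise $\underline F$ by at least $c\kappa r|E|$. With (5) and (7), this gives
$$f(\pi(\zeta,j(\zeta)))\ge f^*+cr^2-C\delta .$$

Take $\omega=c_2r^2$ with a small constant $c_2$, and then take $\Lambda$ large. We obtain three facts:

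- $f(\pi(\zeta,j(\zeta)))\ge f^*+3\omega$ for all $\zeta\in D$;
- $f(\pi^*+\zeta)\ge f^*+3\omega$ whenever $\|\zeta\|=r$;
- the error $C\delta$ in (8) is less than $\omega$.

**Stopping the paths.** For $0\le\xi\le N$ put
$$g(\zeta,\xi)=\max_{\xi'\le\xi}f(\pi(\zeta,\xi'))+\omega\xi/N .$$
This function is jointly continuous and strictly increasing in $\xi$, and $g(\zeta,N)>f^*+2\omega$. So the first time $\bar\xi(\zeta)$ at which $g\ge f^*+2\omega$ depends continuously on $\zeta$. We have $\bar\xi(\zeta)\le j(\zeta)$, and $\bar\xi(\zeta)=0$ when $\|\zeta\|=r$.

At time $\bar\xi(\zeta)$ the running maximum of $f$ is at least $f^*+\omega$. By (8), the current value of $f$ exceeds $f^*$, and the current profile is within $4r$ of $\pi^*$ in $\|\cdot\|_*$. Lemma 4(a) now shows that
$$\Psi(\zeta)=\big(\pi(\zeta,\bar\xi(\zeta))-\pi^*\big)_+\ne0\qquad\text{for all }\zeta\in D.$$

If $T_+=\{0\}$, this is already impossible. Otherwise $\Psi$ is continuous and is the identity on the boundary of $D$. Then $r\Psi/\|\Psi\|$ retracts the ball $D$ onto its boundary, contradicting Brouwer's theorem.

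So some local maximum $s$ has $\|y(s)\|_*\le4r$. By Lemma 1, it is an NE. ∎

Combining Theorem 1 with the upper bound (1) gives our result on the PoA.

**Theorem 2 (Main Theorem).** *Let $\alpha\ge\beta>\gamma\ge0$, and let $W$ be any block model. There are $\delta_0,C>0$ such that, for $\delta\le\delta_0$, every $\frac18$-sparse graph $G$ that is $\delta$-close to $W$ satisfies*
$$\frac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2}-C\delta\ \le\ PoA(G)\ \le\ \frac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2}.$$

*Proof.* Let $\pi^*_a(A)=q$ in every community. Both strategies then earn $\bar w\sum_bW_{ab}$ in community $a$. So $\pi^*$ is a completely mixed equilibrium, and $f^*=\bar w$. For every profile $\pi^*+y$,
$$f(\pi^*+y)=f^*+Q(y-y_0)\le f^*+C\|y\|_*^2 .$$
By (2), the NE of Theorem 1 has welfare at most $2|E|(\bar w+C\delta)$. The optimum is $2|E|\alpha$, which gives the lower bound. The upper bound is (1). ∎

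**Remark 1.** Local sparsity cannot be dropped. The complete graph is $O(1/n)$-close to the model with one community. An NE in which $j$ players use A, with $0<j<n$, would need $j-1\ge q(n-1)\ge j$. So only the two consensus states are NEs, and the PoA is $\alpha/\beta<\rho$.

When all block equilibria are regular, Theorem 1 identifies the entire limiting set of equilibria.

**Corollary 1.** *Suppose that the payoffs are rational, or that the game is the innovation game, and that every equilibrium of the block game of $W$ is regular. Let $G_i$ be $\eta$-sparse graphs that are $\delta_i$-close to $W$, with $\delta_i\to0$. Then the set of profiles of NEs of $G_i$ converges, in Hausdorff distance, to the set $\mathcal E$ of all equilibria of the block game. If $f>0$ on $\mathcal E$, then*
$$PoA(G_i)\to\frac{\max_\pi f(\pi)}{\min_{\pi\in\mathcal E}f(\pi)} .$$

*Proof.* The set $\mathcal E$ is compact, and its points are isolated by Lemma 4(b), so it is finite. Theorem 1 approximates each of its points by an NE. Conversely, the left side of (3) is nonpositive at an NE, so every limit point of NE profiles lies in $\mathcal E$.

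By (2), the least welfare of an NE, divided by $2|E|$, tends to $\min_{\mathcal E}f$. Every profile $\pi$ is within $O(\delta_i)$ of the profile of a corner of $\sigma(\phi(\pi))$. So the optimum, divided by $2|E|$, tends to $\max f$. ∎

## 4 Tightness of the PoA Bounds on Random Networks

We now check that sparse random networks satisfy our hypotheses, and that the error term of Theorem 2 has the right order on them.

Fix a block model $W$, and let each community contain at least a fixed positive fraction of the $n$ players. In the *stochastic block model* with degree parameter $d$, each pair of distinct players $v\in V_a$, $v'\in V_b$ is joined independently with probability $W_{ab}\,dn/(|V_a||V_b|)$. The expected average degree is $(1+o(1))d$. Constants may now also depend on the fixed fraction. "With high probability" means with probability tending to $1$ as $n\to\infty$.

**Lemma 5.** *There is $d_0$ such that, for $d_0\le d\le n^{1/(4\Gamma+14)}$, this graph is with high probability $\eta$-sparse and $(C/\sqrt d)$-close to $W$.*

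*Proof.* For $S\subseteq V_a$ and $S'\subseteq V_b$, the count $e(S,S')$ is a sum of independent variables in $[0,2]$, and its variance is at most $2dn$. By Bernstein's inequality,
$$e(S,S')=W_{ab}\,dn\,\frac{|S||S'|}{|V_a||V_b|}+O(n\sqrt d),$$
except with probability $2e^{-2n}$. A union bound over at most $K^24^n$ pairs makes this hold for all $S,S'$ at once. Summing over communities gives
$$2|E|=dn\big(1+O(d^{-1/2})\big),\qquad \frac{\operatorname{vol}(S)}{\operatorname{vol}(V_a)}=\frac{|S|}{|V_a|}+O(d^{-1/2}).$$
Closeness follows.

Put $\mu=1/(4\Gamma+14)$. By the Chernoff bound, $\Delta\le C(d+\log n)\le Cn^\mu$ with high probability. The expected number of sets of $j\le Cn^{12\mu}$ vertices that span more than $(1+\eta)j$ edges is at most
$$\sum_j\left[\frac{en}{j}\Big(\frac{Cjd}{n}\Big)^{1+\eta}\right]^j\le\sum_{j\ge1}\Big[C\,n^{\mu(1+13\eta)-\eta}\Big]^j .$$
Since $\eta=1/(4\Gamma)$, we have $\mu(1+13\eta)<\eta$. So the sum tends to $0$. ∎

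Thus Theorem 1 applies to these random graphs, and so does Corollary 1 when $d\to\infty$. For the innovation game we obtain matching bounds.

**Proposition 1.** *Let $\alpha\ge\beta>\gamma\ge0$, and let $W$ be any block model. There are $d_0,c,C>0$ such that, for $d_0\le d\le n^{1/22}$, the stochastic block model satisfies with high probability*
$$\rho-\frac{C}{\sqrt d}\ \le\ PoA(G)\ \le\ \rho-\frac{c}{\sqrt d}.$$

*Proof.* The lower bound follows from Theorem 2 and Lemma 5 with $\Gamma=2$.

For the upper bound, choose $a,b$ with $W_{ab}>0$, and disjoint sets $X\subseteq V_a$ and $X'\subseteq V_b$ of size at least $cn$. Fix a state, and condition on all edges except those between $X$ and $X'$. The variables $h_v$, for $v\in X$, are then independent. Each is a constant plus a sum of independent variables bounded by $1$, and its variance is at least $cd$ because $|z_{v'}|\ge q$. By the Berry–Esseen theorem,
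$$\Pr\big(|h_v|\le\varepsilon\sqrt d\big)\le C(\varepsilon+d^{-1/2}).$$

For small $\varepsilon$ and large $d_0$, the probability that at least half of $X$ satisfies $|h_v|\le\varepsilon\sqrt d$ is at most
$$2^{|X|}\big(C(\varepsilon+d^{-1/2})\big)^{|X|/2}\le4^{-n}.$$
Take a union bound over the $2^n$ states. With high probability, every state has $\sum_v|h_v|\ge cn\sqrt d$. By (1), every NE then has welfare at least $2|E|(\bar w+c/\sqrt d)$. ∎

Two examples illustrate the results.

First take $(\alpha,\beta,\gamma)=(3,2,1)$, so that $q=1/3$ and $\rho=9/5$. Let there be two communities, with $W_{11}=W_{22}=0.45$ and $W_{12}=0.05$. Listing the share of A in each community, the block game has nine equilibria:
$$(0,0),\ (1,1),\ (1,0),\ (0,1),\ (\tfrac7{27},1),\ (1,\tfrac7{27}),\ (\tfrac{10}{27},0),\ (0,\tfrac{10}{27}),\ (\tfrac13,\tfrac13).$$
All are regular. The first four are the stable ones, and among them the ratio of optimal welfare to equilibrium welfare is at most $3/2$. By Corollary 1, all nine are limits of exact NEs of the network. The last is a strict minimum of the block welfare, and it gives the ratio $9/5$.

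Second, let $m$ technologies compete. Two neighbors who both use technology $t$ earn a rational payoff $\alpha_t$, where $\alpha_1\ge\dots\ge\alpha_m>0$, and mismatched neighbors earn $0$. Put $H=\sum_t1/\alpha_t$. Every player has a strategy worth at least $d_v/H$, so $PoA(G)\le\alpha_1H$ on every graph.

For every $W$, the profile $\pi^*_a(t)=1/(H\alpha_t)$ is a completely mixed equilibrium of welfare $1/H$. The proof of Theorem 2 therefore gives $PoA(G)=\alpha_1H-O(\delta)$ on all $\eta$-sparse graphs that are $\delta$-close to $W$.

## 5 Conclusion

The bound of Chen and Wu is the ratio of the optimum to the welfare of an unstable mixed equilibrium. We have shown that locally sparse networks of large degree that are close to a fixed block model realize this welfare, asymptotically, with exact pure equilibria. No fixed community structure prevents it. For common-interest games with rational payoffs, the same networks realize every regular mean-field equilibrium, so discarding the unstable ones can understate the PoA.

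Three questions remain. Our constants depend on the block model, and it would be good to know whether the PoA tends to $\rho$ on all graphs of large girth and large degree. We have not optimized the exponent $1/22$, but dense random graphs need a different argument, because Lemma 2 uses local sparsity. Finally, the proof is topological, and it does not show how to compute these equilibria efficiently.
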